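# Learning Minimal n–2–n Encoders for Any n with Cross-Entropy Error and Small Weight Decay

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two sigmoidal hidden units can represent a solution of the encoding problem of any size $n$. We ask whether the error surface of so narrow a net can trap a learning algorithm away from the solutions. For the cross-entropy error with small decay on all weights and biases, we prove that every local minimum is a correct encoder. Consequently, gradient descent with a small enough step converges to a correct encoder from almost every starting point in any given bounded set. A positive decay coefficient of at most $n^{-Cn}$ suffices for the quadratic penalty, and one of at most $n^{-C}$ for a logarithmic penalty, where $C$ is an absolute constant. We also show that, without decay, polynomially many small steps suffice with probability tending to 1, from a centered start with large random output weights.

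## I Introduction

In the encoding problem [1], a net with $n$ inputs, $m$ hidden units and $n$ outputs must reproduce the rows of the identity matrix. Phatak, Choi and Koren [2] showed that one hidden unit fails for $n>2$, and gave a polygon construction with two hidden units for every $n$. The sufficiency of two units had also been shown by Kruglyak [3]. The regions allowed for the hidden codes shrink as $n$ grows, and it is argued in [2] that the probability of a search finding a solution therefore tends to zero. Early simulations with standard backpropagation also found the $n-2-n$ net hard to train [4, 5].

A small solution set, however, can attract almost all trajectories. This leads to our question: *does the minimal net have any local minima other than solutions?*

Known results do not decide this. Linear autoassociators with squared error have no spurious local minima [6], while even a single sigmoidal unit with squared error can have them [7]. The guarantees for sigmoidal nets in [8, 9] need, for this problem, at least $n$ hidden units. The closest result is that of Zhu et al. [10]. They show that the softmax cross-entropy with weight decay and freely adjustable hidden codes has no spurious local minima when the code dimension exceeds the number of classes. For codes of small dimension on a sphere, Jiang et al. [11] and Bangachev et al. [12] describe the global minimizers of related errors.

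We treat the fully sigmoidal net at every width $m\ge2$, including the least width at which a solution exists for $n>2$. Our main result, Theorem 2, says that with cross-entropy error and sufficiently small decay on all parameters, every stationary point is either a solution or has a direction of negative curvature. Section II fixes the net and the error functions. Section III contains the theorems and their proofs, and Section IV examines the hypotheses.

## II Topology

We use the three-layer net of [2], with $n,m\ge2$ and $S(t)=1/(1+e^{-t})$. Let $a_j\in\mathbb R^m$ be the weights leaving input $j$, and let $b\in\mathbb R^m$ be the hidden biases. Output unit $i$ has weights $w_i\in\mathbb R^m$ and bias $\theta_i$. On pattern $j$, the hidden code, the resultant input to output unit $i$, and the output of that unit are

$$x_j=S(a_j-b)\in(0,1)^m,\qquad z_{ij}=w_i\cdot x_j-\theta_i,\qquad P_{ij}=S(z_{ij}).$$

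The target for $P_{ij}$ is $\delta_{ij}$. The net is a *solution* if every output differs from its target by less than $1/2$.

Let $p$ be the vector of all weights and biases, and let $|\cdot|$ be the Euclidean norm. The cross-entropy error is

$$E=-\sum_i\ln P_{ii}-\sum_{i\ne j}\ln(1-P_{ij}).$$

Its versions with quadratic and logarithmic decay are

$$E_\lambda=E+\frac\lambda2|p|^2,\qquad E^{\log}_\mu=E+\frac\mu2\ln(1+|p|^2).$$

We write

$$R_{ij}=\delta_{ij}-P_{ij}=-\frac{\partial E}{\partial z_{ij}},\qquad d_i=1-P_{ii},\qquad \sigma_{jr}=x_{jr}(1-x_{jr}).$$

A *second-order stationary point* is one at which the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point. Gradient descent on $\Phi$ with step $\eta$ is the iteration $p\mapsto p-\eta\nabla\Phi(p)$.

## III Results

We start with the simpler case of a favorable initialization. Initially all patterns have the same code and all outputs equal $1/2$. Every parameter is then trained.

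**Theorem 1 :** *There is an absolute constant $c_0>0$ with the following property. Let $m=2$, $G\ge512n^{15}$ and $0<\eta\le c_0/(nG)^2$. Let $v_1,\dots,v_n$ be independent uniform points of the unit circle, let $o=(\frac12,\frac12)$, and start from*

$$a_j=b=0,\qquad w_i=Gv_i,\qquad \theta_i=w_i\cdot o .$$

*With probability at least $1-\frac1{4n}-(n+5)(\frac56)^{n-1}$, gradient descent on $E$ reaches, in at most $2048n^{16}/\eta$ steps, a net whose outputs are all within $1/4$ of their targets.*

For the smallest $G$ and the largest $\eta$ allowed, the number of steps is polynomial in $n$. The proof combines the margin argument familiar from the perceptron with the idea of lazy training [13].

**Proof :** Put $\gamma=n^{-6}/4$. Two given directions are within distance $n^{-3}$ with probability at most $n^{-3}/2$. Hence, except with probability $1/(4n)$, we have $v_i\cdot v_j\le1-2\gamma$ for all $i\ne j$.

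Divide the circle into six equal arcs. Except with probability $(n+5)(5/6)^{n-1}$, each arc contains at least two of the $v_i$. Every unit vector then has inner product at least $1/2$ with two of them. Assume that both events hold.

Let $D=64n^9$. Let $U$ be the set of parameter vectors within distance $D$ of the start at which $E\le n^2$. The start has error $n^2\ln2$, so it lies in $U$. In $U$, for $i\ne j$,

$$Gv_i\cdot(x_j-o)-2D\le z_{ij}\le E\le n^2 .$$

Choosing $i\neq j$ with $v_i\cdot(x_j-o)\ge|x_j-o|/2$ gives $|x_j-o|\le1/4$. Thus $\sigma_{jr}\ge3/16$.

At a point of $U$, consider the direction $q$ that changes $a_{jr}$ at rate $v_{jr}/(G\sigma_{jr})$ and each $\theta_i$ at rate $1-\gamma$. Its length is at most $\sqrt{2n}\le n$. It changes $z_{ij}$ at rate $w_i\cdot v_j/G-1+\gamma$. Since $|w_i/G-v_i|\le D/G\le\gamma/2$, this rate is at least $\gamma/2$ if $i=j$, and at most $-\gamma/2$ otherwise. Therefore

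$$-\nabla E\cdot q\ge\frac\gamma2\sum_{i,j}|R_{ij}| .$$

As long as some output is more than $1/4$ from its target, it follows that $|\nabla E|\ge\nu:=n^{-7}/32$.

Within distance $D+1$ of the start, the gradient and Hessian of each $z_{ij}$ are bounded by a constant times $G$. Those of $E$ are thus bounded by a constant times $(nG)^2$. For small $c_0$, a step from $U$ therefore has length at most 1 and lowers $E$ by at least $\eta|\nabla E|^2/2$.

Until the goal is reached, this decrease is at least $\nu/2$ times the length of the step. The total distance traveled is then at most $2n^2/\nu=D$, so by induction the iterates stay in $U$. Each step lowers $E$ by at least $\eta\nu^2/2$, which gives the bound on their number.

Q.E.D.

The next theorem makes no assumption on the start, and its proof is guided by the geometry of the codes. At a stationary point of $E$ itself, $\sum_jP_{ij}(x_i-x_j)=0$ for every $i$. Each code is then an average of the others with positive coefficients, so all codes coincide. This also holds for one hidden unit, where no solution exists for $n>2$. The real danger is thus a trajectory that escapes to infinity without solving the problem. Decay prevents the escape, but it might create a wrong local minimum with large weights.

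To exclude this, we regard $P_{ij}|w_i|$ as a flow from $i$ to $j$. At a stationary point the flow is almost conserved. It can be large only between units with nearly equal codes and nearly parallel hyperplanes. In a second dimension, such a code can slide along these hyperplanes while its own hyperplane tilts toward it, and this lowers the error.

Moving two layers together along an unused direction is a standard device, used for instance in [10]. Here no direction is unused. Other hyperplanes and the faces of the cube can obstruct the motion, and they have to be taken into account.

**Theorem 2 :** *There are absolute constants $C_1,C_2$ such that the following hold for all $n,m\ge2$.*

*(a) If $0<\lambda\le(nm)^{-C_1n}$, every second-order stationary point of $E_\lambda$ is a solution. Its outputs are within $\lambda^{1/5}$ of their targets, and its output weights and biases are at most $(nm)^{C_2}\ln(1/\lambda)$ in absolute value.*

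*(b) If $0<\mu\le(nm)^{-C_1}$, every second-order stationary point of $E^{\log}_\mu$ is a solution. Its outputs are within $\mu^{1/5}$ of their targets.*

**Proof :** We write $f\lesssim g$ for $f\le(nm)^Cg$ with $C$ an absolute constant, and $f=O(g)$ for $|f|\lesssim g$. Let $0<\lambda\le1/e$, and fix a second-order stationary point of $E_\lambda$. Put

$$\Lambda=\ln\frac1\lambda,\qquad T^2=1+\sum_i(|w_i|^2+\theta_i^2),\qquad \varepsilon=\lambda T^2,\qquad g_j=\sum_iR_{ij}w_i .$$

Note that $\Lambda\ge1$ and $\lambda\le\lambda T\le\varepsilon$. The vanishing of the gradient says that

$$\lambda w_i=\sum_jR_{ij}x_j,\qquad \lambda\theta_i=-\sum_jR_{ij},\qquad \lambda a_{jr}=\sigma_{jr}g_{jr},\qquad b=-\sum_ja_j. \tag{1}$$

In particular,

$$d_i=\sum_{j\ne i}P_{ij}-\lambda\theta_i,\qquad \sum_{j\ne i}P_{ij}(x_i-x_j)=\lambda(w_i+\theta_ix_i). \tag{2}$$

The Hessian will not be used until Step 5.

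**Step 1. Preliminary bounds.** Let $t_{ii}=z_{ii}$, and let $t_{ij}=-z_{ij}$ for $j\ne i$. By (1),

$$\lambda(|w_i|^2+\theta_i^2)=\sum_jR_{ij}z_{ij}=\sum_jt_{ij}S(-t_{ij}).$$

Each term on the right is at most 1, so $\varepsilon\lesssim1$. The sum is nonnegative, so each term is at least $-n$. Since $tS(-t)\le t/2$ for $t\le0$, we get $t_{ij}\ge-2n$.

Equations (1) also give

$$\lambda z_{ii}=\sum_jR_{ij}(x_i\cdot x_j+1)\le(m+1)d_i-\sum_{j\ne i}P_{ij}. \tag{3}$$

As $d_i\le e^{-z_{ii}}$, either $z_{ii}\le1$ or $z_{ii}\le\Lambda+\ln(m+1)$. Altogether,

$$\varepsilon\lesssim1,\qquad z_{ij}\lesssim\Lambda,\qquad |z_{ii}|\lesssim\Lambda,\qquad |\theta_i|\lesssim\Lambda+|w_i|. \tag{4}$$

Call unit $i$ *inverted* if $z_{ij}>z_{ii}$ for some $j$. Then

$$d_i\ge\frac1{2(m+1)}\quad\text{for every inverted unit } i. \tag{5}$$

Indeed, if $z_{ii}<0$ then $d_i>1/2$. Otherwise $P_{ij}>1/2$ for some $j\neq i$, and (3) applies.

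Next we bound the saturation of the hidden units. We claim that

$$\frac{\lambda(1+|a_{jr}|)}{\sigma_{jr}}\lesssim\varepsilon,\qquad\text{and hence}\qquad g_j=O(\varepsilon). \tag{6}$$

Fix $r$. Put $c=\sum_ja_{jr}$ and $s_j=a_{jr}+c$, so that $x_{jr}=S(s_j)$. By (1),

$$\sum_jg_{jr}x_{jr}=\lambda\sum_iw_{ir}^2,\qquad \sum_jg_{jr}(1-x_{jr})=-\lambda\sum_iw_{ir}(w_{ir}+\theta_i).$$

Substituting $g_{jr}=\lambda a_{jr}/\sigma_{jr}$ yields, for both signs,

$$\Big|\sum_ja_{jr}(1+e^{\pm s_j})\Big|\le2T^2 .$$

These inequalities and the claim are unchanged when all the $a_{jr}$ change sign, so assume $c\ge0$. With $\varphi(t)=t(e^t-1)\ge0$, they imply

$$c+ce^c+e^c\sum_j\varphi(a_{jr})\le2T^2,\qquad e^{-c}\sum_j\varphi(-a_{jr})\le2T^2+c+ce^{-c}\le5T^2 .$$

Also $e^c\le1+ce^c\le3T^2$, and $(1+|t|)e^t\le6(1+\varphi(t))$ for every real $t$. Hence $(1+|a_{jr}|)e^{\pm s_j}\lesssim T^2$. Since $1/\sigma_{jr}\le2(e^{s_j}+e^{-s_j})$, this proves (6).

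**Step 2. The flow.** Let $u_i=w_i/|w_i|$, or any unit vector if $w_i=0$. Define

$$F_{ij}=P_{ij}|w_i|\quad\text{if } i\ne j\text{ and }P_{ij}\ge\lambda,\qquad F_{ij}=0\quad\text{otherwise}.$$

For $i\ne j$, the difference between $F_{ij}$ and $P_{ij}|w_i|$ is at most $\lambda T$. If $F_{ij}>0$, then $z_{ij}\ge-\Lambda$, so (4) gives

$$u_i\cdot(x_l-x_j)=\frac{z_{il}-z_{ij}}{|w_i|}\lesssim\frac\Lambda{|w_i|}\quad\text{for every } l. \tag{7}$$

We have $g_j=d_jw_j-\sum_{i\ne j}P_{ij}w_i$. By (2) and (6),

$$\Big(\sum_lF_{jl}\Big)u_j-\sum_iF_{ij}u_i=O(\varepsilon). \tag{8}$$

Taking the inner product with $u_j$ shows that the outflow at $j$ exceeds the inflow by at most $O(\varepsilon)$. Total outflow equals total inflow, so

$$\sum_lF_{jl}-\sum_iF_{ij}=O(\varepsilon)\quad\text{for every } j. \tag{9}$$

From (2) multiplied by $|w_i|$, and from (8) and (9), we obtain

$$\sum_jF_{ij}(x_j-x_i)=O(\varepsilon),\qquad \sum_iF_{ij}(u_i-u_j)=O(\varepsilon). \tag{10}$$

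We now show that the individual terms are small too:

$$F_{ij}|x_i-x_j|\lesssim\varepsilon,\qquad F_{ij}|u_i-u_j|\lesssim\varepsilon. \tag{11}$$

Fix a coordinate $r$, write $y_k=x_{kr}$, and suppose $y_i\ne y_j$. Let $\psi(t)=|t-(y_i+y_j)/2|$, with $\psi'=0$ at the corner. By (9) and (10),

$$\sum_{k,l}F_{kl}\big[\psi(y_l)-\psi(y_k)-\psi'(y_k)(y_l-y_k)\big]=O(\varepsilon).$$

Every bracket is nonnegative by convexity, and the bracket for $(i,j)$ equals $|y_i-y_j|$. This proves the first bound. The same argument, applied to the reversed flow and the coordinates of the $u_k$, proves the second.

**Step 3. Large weights force inverted units at smaller scales.** We claim that there is $K=(nm)^C$, with $C$ absolute, such that

$$K\Lambda\le\tau\le T/K\quad\Longrightarrow\quad\text{some inverted unit } i\text{ has }\ \frac{\varepsilon\tau}{K\Lambda}\le|w_i|<\tau. \tag{12}$$

Let $\Lambda\le\tau\le T$ and $H=\{i:|w_i|\ge\tau\}$. Let $\tau'$ be the largest $|w_i|$ among inverted units outside $H$, or 0 if there are none. Put $h_{ij}=u_i\cdot(x_i-x_j)$. The inner product of the second identity in (2) with $w_i$ gives

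$$\sum_jF_{ij}h_{ij}=\lambda(|w_i|^2+\theta_i^2+\theta_iz_{ii})+O(\lambda T)=\lambda(|w_i|^2+\theta_i^2)+O(\lambda T\Lambda).$$

By (4), units outside $H$ have $|w_i|^2+\theta_i^2\lesssim\tau^2\le T\tau$. Hence

$$\varepsilon=V+O(\varepsilon\tau/T),\qquad\text{where}\quad V=\sum_{i\in H}\sum_jF_{ij}h_{ij}. \tag{13}$$

We bound $V$ from above using the usual cycle decomposition of a flow. While the support contains a directed cycle, subtract the largest possible constant flow along it. Each subtraction deletes an edge, so at most $n^2$ cycles are removed.

The remainder is acyclic and still satisfies (9). In a topological ordering, each of its edges crosses a cut that no edge crosses backward, so each carries $O(\varepsilon)$. By (7), $h_{ij}\lesssim\Lambda/\tau$ on edges starting in $H$. The contribution of the remainder to $V$ is therefore $\lesssim\varepsilon\Lambda/\tau$.

Now take a removed cycle carrying the amount $f>0$. Its contribution is $\lesssim f\Lambda/\tau$. There are two cases.

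1. *The cycle contains an inverted unit $i\notin H$.* Then $f\le|w_i|\le\tau'$, and the contribution is $\lesssim\tau'\Lambda/\tau$.

2. *It contains no such unit.* Then $h_{ij}\ge0$ on its edges starting outside $H$. The contribution is therefore at most $f$ times the sum of $h_{ij}$ over the whole cycle. If $i_0$ is a vertex of the cycle, then (11) gives
$$\sum_{\text{cycle}}h_{ij}=\sum_{\text{cycle}}(u_i-u_{i_0})\cdot(x_i-x_j)\lesssim(\varepsilon/f)^2 .$$
So the contribution is $\lesssim\min(f\Lambda/\tau,\ \varepsilon^2/f)\le\varepsilon\sqrt{\Lambda/\tau}$.

Inserting these bounds in (13), we find a fixed power $K_0$ of $nm$ such that

$$\varepsilon\le K_0\Big(\varepsilon\sqrt{\Lambda/\tau}+\varepsilon\tau/T+\tau'\Lambda/\tau\Big).$$

Take $K\ge16K_0^2$. For $\tau$ in the range of (12), the first two terms on the right contribute at most $\varepsilon/4$ each. Thus $\tau'\ge\varepsilon\tau/(2K_0\Lambda)$, which proves (12).

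**Step 4. The quantity $\varepsilon$ tends to zero with $\lambda$.** We claim that

$$\varepsilon\lesssim\lambda^{1/(3n)}. \tag{14}$$

If $T<K^2\Lambda$, then $\varepsilon\lesssim\lambda\Lambda^2$ and the claim holds. Otherwise the range in (12) is nonempty, and (12) forces $\rho:=\varepsilon/(K\Lambda)<1$.

Put $\tau_l=\rho^lT/K$. If $\tau_n\ge K\Lambda$, then each of the $n+1$ disjoint intervals $[\tau_{l+1},\tau_l)$, $0\le l\le n$, contains one of the $n$ numbers $|w_i|$. This is impossible, so $\rho^nT<K^2\Lambda$. Substituting $T=\sqrt{\varepsilon/\lambda}$ gives

$$\varepsilon^{n+1/2}<(K\Lambda)^{2n+1}\lambda^{1/2},\qquad\text{that is,}\qquad \varepsilon<(K\Lambda)^2\lambda^{1/(2n+1)} .$$

Since $\frac1{2n+1}-\frac1{3n}\ge\frac1{15n}$ and $\Lambda^2e^{-\Lambda/(15n)}\lesssim1$, (14) follows.

**Step 5. Sliding a code and tilting its hyperplane.** Fix $k$ and put $M=\Lambda+|w_k|$. We claim that

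$$d_k^2\lesssim M^2\sqrt\varepsilon. \tag{15}$$

Given $\xi,v\in\mathbb R^m$ and real $\alpha,\beta$, consider the curve

$$w_k(t)=w_k+t\alpha\xi,\qquad \theta_k(t)=\theta_k+t\alpha\,\xi\cdot x_k,\qquad a_k(t)=b+S^{-1}(x_k+t\beta v),$$

with all other parameters fixed. The only resultant inputs that move are

$$\begin{aligned}
z_{kj}(t)&=z_{kj}+t\alpha\,\xi\cdot(x_j-x_k) &&(j\ne k),\\
z_{ik}(t)&=z_{ik}+t\beta\,w_i\cdot v &&(i\ne k),\\
z_{kk}(t)&=z_{kk}+t\beta\,w_k\cdot v+t^2\alpha\beta\,\xi\cdot v .
\end{aligned}$$

We have $\partial^2E/\partial z_{ij}^2=P_{ij}(1-P_{ij})\le P_{ij}$. The second derivative of $a_{kr}^2/2$ with respect to $x_{kr}$ is $(1+a_{kr}(2x_{kr}-1))/\sigma_{kr}^2$. So the second derivative of $E_\lambda$ along the curve at $t=0$ is at most

$$\alpha^2A(\xi)+\beta^2B(v)-2\alpha\beta\,d_k\,\xi\cdot v,$$

where

$$A(\xi)=\sum_{j\ne k}P_{kj}\big(\xi\cdot(x_j-x_k)\big)^2+(m+1)\lambda|\xi|^2,$$

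$$B(v)=\sum_iP_{ik}(w_i\cdot v)^2+\sum_r\frac{\lambda(1+|a_{kr}|)}{\sigma_{kr}^2}\,v_r^2. \tag{16}$$

At a second-order stationary point this derivative is nonnegative for all $\alpha,\beta$. Hence $d_k^2(\xi\cdot v)^2\le A(\xi)B(v)$. Introduce the norm

$$N(\xi)=\sum_{j\ne k}P_{kj}|\xi\cdot(x_j-x_k)|+\lambda|\xi| .$$

Since $A(\xi)\lesssim|\xi|N(\xi)$, we have

$$d_k^2(\xi\cdot v)^2\lesssim|\xi|\,N(\xi)\,B(v). \tag{17}$$

Always $N(\xi)\lesssim|\xi|$. The key observation is that $N$ is much smaller on the normal of any strong obstruction. Suppose that $\xi$ is a unit vector with $\xi\cdot(x_j-x_k)\le\delta$ for all $j$, where $\delta\ge0$. By (2) and (4), $\sum_jP_{kj}\,\xi\cdot(x_j-x_k)=O(\lambda M)$. The positive terms of this sum total at most $n\delta$, so

$$N(\xi)\lesssim\delta+\lambda M .$$

We apply this twice. Let $\mathbf e_r$ be the $r$th coordinate vector. For one of $\pm\mathbf e_r$ we can take $\delta=\min(x_{kr},1-x_{kr})\le2\sigma_{kr}$, and $\lambda\lesssim\sigma_{kr}$ by (4) and (6). For $u_i$ with $F_{ik}>0$ we can take $\delta\lesssim\Lambda/|w_i|$ by (7), and $\lambda|w_i|\le\varepsilon\lesssim1$. Therefore

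$$N(\mathbf e_r)\lesssim M\sigma_{kr},\qquad N(u_i)\lesssim M/|w_i|\quad\text{if }F_{ik}>0. \tag{18}$$

We now choose $v$. Let $I=\{i:F_{ik}\ge\sqrt\varepsilon\}$. By (11), $|u_i-u_k|\lesssim\sqrt\varepsilon$ for $i\in I$. Let $\ell$ maximize $|w_\ell|$ over $I$, and set $\ell=k$ if $I$ is empty. *Since $m\ge2$, there is a unit vector $v$ perpendicular to $u_\ell$.* It satisfies $|u_k\cdot v|\lesssim\sqrt\varepsilon$.

The largest of the $n+m$ terms in (16) is positive, and $B(v)$ is at most $n+m$ times that term. We choose $\xi$ in (17) according to which term is largest.

1. *A term $i$ with $F_{ik}=0$.* For $i=k$ it is $\lesssim M^2\varepsilon$. For $i\ne k$ it is at most $\lambda T^2=\varepsilon$. Taking $\xi=v$ gives $d_k^2\lesssim M^2\varepsilon$.

2. *A term $r$ of the second sum.* By (6) it is $\lesssim\varepsilon v_r^2/\sigma_{kr}$. Taking $\xi=\mathbf e_r$ and using (18) gives $d_k^2\lesssim M\varepsilon$.

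3. *A term $i$ with $0<F_{ik}<\sqrt\varepsilon$.* It equals $F_{ik}|w_i|(u_i\cdot v)^2$. Taking $\xi=u_i$ and using (18) gives $d_k^2\lesssim MF_{ik}\le M\sqrt\varepsilon$.

4. *A term $i\in I$.* It again equals $F_{ik}|w_i|(u_i\cdot v)^2$. Take $\xi=u_i-u_\ell$, so that $\xi\cdot v=u_i\cdot v$ and $|\xi|\lesssim\sqrt\varepsilon$. Since $|w_\ell|\ge|w_i|$, (18) gives $N(\xi)\lesssim M/|w_i|$. Hence $d_k^2\lesssim M\sqrt\varepsilon\,F_{ik}$. Finally, $F_{ik}\le n|w_k|+O(\varepsilon)\lesssim M$ by (9).

As $\varepsilon\lesssim1$ and $M\ge1$, each case yields (15).

**Step 6. Completion of the proof.** Suppose that $\varepsilon\le(nm)^{-C_0}$, where $C_0$ is a large absolute constant.

If $T\ge K^2\Lambda$, then (12) with $\tau=K\Lambda$ provides an inverted unit $k$ with $|w_k|<K\Lambda$. By (14), $\Lambda^8\varepsilon\lesssim1$. So (5) and (15) give

$$1\lesssim d_k\lesssim\Lambda\varepsilon^{1/4}=(\Lambda^8\varepsilon)^{1/8}\varepsilon^{1/8}\lesssim\varepsilon^{1/8},$$

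which is false for large $C_0$.

Therefore $T<K^2\Lambda$. This is the bound on the output weights and biases, and it gives $\varepsilon\lesssim\lambda\Lambda^2$. Applying (15) to an arbitrary $k$ now yields

$$d_k\lesssim\Lambda^{3/2}\lambda^{1/4}\lesssim\lambda^{2/9}.$$

Since $\lambda\le\varepsilon\le(nm)^{-C_0}$, a large $C_0$ ensures that $(m+1)d_k\le\lambda^{1/5}<1/2$. In particular $z_{kk}>0$, and (3) gives $P_{kj}\le\lambda^{1/5}$ for $j\ne k$. All outputs are thus within $\lambda^{1/5}$ of their targets.

For (a), the assumption on $\varepsilon$ follows from (14) when $C_1$ is large.

For (b), let $p$ be a second-order stationary point of $E_\mu^{\log}$, and put $\lambda=\mu/(1+|p|^2)$. At $p$, the logarithmic penalty has gradient $\lambda p$, and its Hessian is $\lambda$ times the identity minus a positive semidefinite matrix. Hence $p$ is a second-order stationary point of $E_\lambda$. Here $\lambda\le\varepsilon\le\mu$, so the assumption holds if $C_1\ge C_0$.

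Q.E.D.

Theorem 2 can be turned into a statement about learning by means of two known facts.

* **(F1)** Let $\Phi$ be real analytic and $c>0$. Suppose that a bounded sequence satisfies $\Phi(p_t)-\Phi(p_{t+1})\ge c|\nabla\Phi(p_t)|\,|p_{t+1}-p_t|$, and that $p_{t+1}=p_t$ whenever $\Phi(p_{t+1})=\Phi(p_t)$. Then the sequence converges [14].
* **(F2)** Let a $C^1$ map of an open subset of Euclidean space into itself have an everywhere invertible derivative. Call a fixed point unstable if the derivative there has an eigenvalue of modulus greater than 1. Then the points whose orbits converge to an unstable fixed point form a set of measure zero [15].

**Theorem 3 :** *Let $n,m\ge2$, and let $\Phi$ be $E_\lambda$ or $E^{\log}_\mu$, with the coefficient as in Theorem 2. For every bounded set of starting points there is $\eta_0>0$ such that, for each fixed $0<\eta<\eta_0$, gradient descent on $\Phi$ converges to a solution from almost every point of the set.*

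**Proof :** Since $\Phi\to\infty$ as $|p|\to\infty$, the starting points lie in a bounded open set $X=\{\Phi<\text{const}\}$. Let $L$ bound the gradient and the Hessian within distance 1 of $X$, and put $\eta_0=1/L$.

A step from $X$ lowers $\Phi$ by at least $\eta|\nabla\Phi|^2/2$, so the iteration maps $X$ into itself. Its derivative $\mathrm{Id}-\eta\nabla^2\Phi$ is invertible on $X$. By (F1) every orbit converges, and its limit is a stationary point. By (F2), for almost every start the Hessian at the limit has no negative eigenvalue. By Theorem 2 such a limit is a solution.

Q.E.D.

## IV Discussion

For any bounded initialization with a probability density, Theorem 3 gives success with probability 1 at every $n$, provided that the decay and the step are small enough. The shrinking of the solution regions observed in [2] therefore does not by itself make learning fail.

The condition $m\ge2$ is best possible, since for $m=1$ and $n>2$ there are no solutions [2]. The second dimension enters the proof in just one place, the choice of $v$ in Step 5. Under our hypotheses, the width needed to learn the encoding equals the width needed to represent it.

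The biases cannot simply be left out of the penalty. Suppose that only the $a_j$ and $w_i$ are penalized, quadratically, with any $\lambda>0$. Take $a_j=w_i=0$, $\theta_i=\ln(n-1)$, and $b$ with $S'(b_r)<\lambda$ for all $r$. All outputs then equal $1/n$, and the residual matrix $R^0$ has zero row sums and operator norm 1. Let $E^0$ be the error at this point. Nearby, $|x_j-S(-b)|\le\lambda|a_j|$, and convexity of $E$ in the $z_{ij}$ gives

$$E-E^0\ge-\sum_{i,j}R^0_{ij}\,w_i\cdot\big(x_j-S(-b)\big)\ge-\frac\lambda2\Big(\sum_i|w_i|^2+\sum_j|a_j|^2\Big).$$

So this point, which is not a solution, is a local minimum of the partly penalized error at every width.

The solutions in Theorem 2(a) also tolerate perturbations, by an amount that does not vanish with $\lambda$. For large $C_1$ they satisfy $|z_{ij}|\ge\ln(\lambda^{-1/5}-1)\ge\Lambda/10$, while $T\lesssim\Lambda$. Hence there is an absolute $C$ such that each hidden output can be changed by $(nm)^{-C}$, and each output weight and bias by $(nm)^{-C}T$, without altering any logical output.

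All three theorems carry over to the problem with complemented targets. Negating every $w_i$ and $\theta_i$ exchanges the two problems and preserves the penalties.

The results have some limits. Theorem 2 says that every local minimum solves the problem, but it does not say that all of them have the same error. Theorem 3 gives no rate, and the polynomial bound of Theorem 1, whose exponent we have not optimized, is for a special initialization. The exponentially small coefficient in Theorem 2(a) comes only from the counting of scales in Step 4, and we do not know whether a polynomially small one suffices for quadratic decay. Finally, the proof uses the fact that a wrong output has a large error derivative. This fails for the squared error, about which we make no claim.

## V Conclusion

With cross-entropy error and sufficiently small decay on all parameters, every local minimum of the $n-2-n$ net solves the encoding problem, for any $n$. Gradient descent with a small enough step then finds a minimal encoder from almost every start in a given bounded set. The second hidden dimension, which makes the polygon construction of [2] possible, also supplies a direction of negative curvature at every stationary point that is not a solution.
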